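# Computing Differential Privacy Guarantees to High Precision: A Trichotomy for Heterogeneous Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The running-time bounds of numerical privacy accountants are polynomial in the inverse of the error $\eta$, and exact accounting is #P-hard for worst-case mechanisms. We study when the dependence on $\eta$ can be made polylogarithmic. We give a deterministic multiscale Fourier accountant that evaluates the tight $\delta(\varepsilon)$ of $k$ subsampled Gaussian mechanisms, with $m$ distinct parameter settings, in time $m\cdot\mathrm{poly}(\log(k/\eta),1/\sigma_{\min})$. We then classify all symmetric log-concave noise distributions with a unique mode and a semialgebraic log-density. The cost of $b$ bits of accuracy is $\mathrm{poly}(b)$ if the log-density is analytic, $2^{\Theta(\sqrt b)}$ if it is strictly concave but not analytic, and $2^{\Theta(b)}$ otherwise. The lower bounds assume the Exponential Time Hypothesis. They are caused by heterogeneity: for a fixed number of distinct mechanisms, all three cases take polynomial time.

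## 1 Introduction

An algorithm satisfying differential privacy (DP) (Dwork et al., 2006) is usually assembled from many mechanisms, and its guarantee is computed by a privacy accountant. The main example is DP-SGD (Abadi et al., 2016), a composition of subsampled Gaussian mechanisms whose parameters may change during training. The privacy loss distribution (PLD) (Sommer et al., 2019) expresses the tight guarantee through a convolution, which Koskela et al. (2020) evaluate with the Fast Fourier Transform (FFT).

Koskela and Honkela (2021) extended this accountant to heterogeneous compositions and bounded its cost in terms of the error. For $k$ discrete mechanisms of $m$ types with bounded losses, they compute $\delta(\varepsilon)$ within $\eta$ in $\widetilde O(mk^2/\eta)$ operations. Gopi et al. (2021) and Ghazi et al. (2022) reduced the dependence on $k$, at a cost linear in the inverse error in $\varepsilon$. Approximation schemes for the total variation distance $\delta(0)$ are also polynomial in the inverse error (Feng et al., 2024; Anand et al., 2026). Murtagh and Vadhan (2018) showed that exact composition is #P-complete. Their hard instances are randomised responses, which leaves open whether DP-SGD, or any given continuous noise, is hard.

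We show that the answer depends on the singular points of the PLDs. Convolution adds singular points, so two per mechanism can encode subset sums. One per mechanism cannot, and the subsampled Gaussian mechanism has only one.

**Contribution.** Write $b=\lceil\log_2(k/\eta)\rceil$.

- We compute $\delta(\varepsilon)$ for heterogeneous DP-SGD in time $m\cdot\mathrm{poly}(b,1/\sigma_{\min})$, uniformly in the sampling rates (Theorem 8). In the accuracy, this is exponentially faster than the bounds above.
- The composition may also contain a fixed number of distinct mechanisms with several singular points, such as randomised response or the Laplace mechanism, each repeated arbitrarily often (Theorem 7).
- For noise with density proportional to $e^{-V}$, we prove the following trichotomy (Theorem 12). The last two cases are #P-hard, and their lower bounds assume the Exponential Time Hypothesis (ETH).

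| Potential $V$ | Cost of $b$ bits | Example $V(x)=\lvert x\rvert^p$, $p\ge1$ rational |
|---|---|---|
| real analytic | $b^{O(1)}$ | $p=2,4,6,\dots$ |
| strictly convex, not analytic | $2^{\Theta(\sqrt b)}$ | all other $p>1$ |
| not strictly convex | $2^{\Theta(b)}$ | $p=1$ |

Several ingredients come from earlier work. Fourier representations of $\delta(\varepsilon)$ appear in Canonne et al. (2020), Koskela and Honkela (2021), Zhu et al. (2022) and Alghamdi et al. (2022). Su et al. (2026) exploit the exponential convergence of the trapezoidal rule for discrete Gaussians. Ghazi et al. (2022) and Feldman and Shenfeld (2026) use grids at several scales. Dyadic frequency decompositions and the cut-off functions below are classical (Hörmander, 1983). Reading a knapsack count from the singularities of a convolution goes back to Dyer and Frieze (1988).

## 2 Differential Privacy

Two data sets $X$ and $Y$ are neighbours if they differ by the addition or removal of one element.

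**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighbours $X,Y$ and all measurable $E$,
$$\Pr(\mathcal M(X)\in E)\le e^\varepsilon\Pr(\mathcal M(Y)\in E)+\delta .$$
The guarantee is tight if no smaller $\delta$ is valid.

## 3 Privacy Loss Distribution

### 3.1 Tight Bounds for Compositions

The PLD of a pair of densities $(f_X,f_Y)$ is the law of $\log(f_X/f_Y)$ under $f_X$. Suppose the PLD $\omega_i$ occurs $k_i$ times in a composition, and let $k=k_1+\dots+k_m$. Put
$$\omega=\omega_1^{*k_1}*\cdots*\omega_m^{*k_m},\qquad \delta(\varepsilon)=\int(1-e^{\varepsilon-s})_+\,d\omega(s). \tag{3.1}$$
The tight guarantee for these pairs is the larger of (3.1) and the same expression with $X$ and $Y$ exchanged (Sommer et al., 2019; Koskela and Honkela, 2021, Thm. 4). For dominating pairs it also bounds adaptive compositions (Zhu et al., 2022).

We allow the $\omega_i$ to be arbitrary probability measures on $\mathbb R$. Infinite losses can be handled by conditioning on the loss being finite.

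The task is to compute (3.1) within $\eta\le1/2$ for a given $\varepsilon\ge0$. Adding $\eta$ to the output gives a rigorous upper bound. Running times count bit operations. The $k_i$ are given in binary, and the other parameters are rationals with $O(b)$ bits.

### 3.2 Regular Privacy Loss Distributions

**Definition 2.** Let $D\ge B\ge2$ be integers and let $S\subset[-D,D]$ be finite and nonempty. A probability measure with distribution function $F$ is *$(S,D,B)$-regular* if

1. it has mass at most $2^{-B}$ outside $[-D,D]$, and
2. for each $s\notin S$, some polynomial of degree less than $D$ is within $2^{-B}$ of $F$ on the interval with centre $s$ and radius $\operatorname{dist}(s,S)/D$.

When $|S|>1$, the measure is also *$\alpha$-diffuse* if every interval $\mathcal I$ has mass at most $D(|\mathcal I|/\operatorname{diam}S)^\alpha+2^{-B}$.

We call the points of $S$ singular. We assume that in time $D^{O(1)}$ one can compute them to $O(B)$ bits, and evaluate $F$ within $O(2^{-B})$ at points at distance at least $2^{-B-1}$ from $S$.

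A finitely supported PLD is regular with $S$ equal to its support and $D=O(B+\max_{s\in S}|s|)$. The Laplace PLD has $F(s)=e^{(s-\Delta)/2}/2$ on $[-\Delta,\Delta)$, so it is regular with $S=\{\pm\Delta\}$ and $D=O(B+\Delta)$.

## 4 Multiscale Fourier Accountant

In Sections 4 and 5, each $\omega_i$ is $(S_i,D,B)$-regular with $|S_i|\le\nu$, where $\nu$ is fixed. Put $\zeta=kD/\eta$ and assume $B\ge C\log\zeta$ for a large constant $C$.

A quantity is *negligible* if it is at most $\zeta^{O(1)}2^{-\Omega(B)}$, with implied constants independent of $C$. A sum of $\zeta^{O(1)}2^{O(\sqrt B)}$ negligible quantities is negligible, and is below $\eta/2$ when $C$ is large. We write $\widehat\mu(t)=\int e^{\mathrm its}d\mu(s)$.

### 4.1 Frequency Bands

Let $N=2D+1$ and $\Lambda=7N^2$. Call a function $u$ *$r$-smooth* if $\|u^{(j)}\|_\infty\le(N/r)^j$ for $0\le j\le N$. By the Leibniz rule, a product of $l$ such functions is $r/l$-smooth.

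Let $U_r$ be the density of a sum of $N$ independent uniform variables on $[-r/N,r/N]$. Its convolution with an indicator function is $r$-smooth, because the derivative of each uniform factor has total variation $N/r$.

Put $\chi=1_{[-3/2,3/2]}*U_{1/2}$. For $t>0$ define $\beta_T(t)=\chi(t/2T)-\chi(t/T)$, and set $\beta_T(t)=0$ for $t\le0$. This function is supported in the *band* $[T,4T]$. Define
$$\lambda=\frac{\eta}{8kD},\qquad W(t)=\frac1{(\lambda+\mathrm it)(1+\lambda+\mathrm it)},$$
$$I_T(\mu)=\frac1\pi\operatorname{Re}\int\beta_T(t)W(t)\,\widehat\mu(t)\,e^{-\mathrm it\varepsilon}\,dt .$$
Let $\mathcal T$ be the set of powers of two in $[\eta\lambda/16,\,4/\eta]$. It has $O(B)$ elements.

**Lemma 3.** We have $\big|\delta(\varepsilon)-\sum_{T\in\mathcal T}I_T(\omega)\big|\le\eta/2+k2^{-B}$.

### 4.2 Localisation

High frequencies see only small neighbourhoods of the singular points.

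**Lemma 4.** Let $\mu$ be $(S,D,B)$-regular. Let $u$ be $r$-smooth and vanish on $S+[-r,r]$. For $t\ge\Lambda/r$,
$$\Big|\int u(s)e^{\mathrm its}\,d\mu(s)\Big|\le31\,t\,(D+r)\,2^{-B}.$$

The window $\psi_r=1_{S+[-2r,2r]}*U_r$ equals one on $S+[-r,r]$ and is supported in $S+[-3r,3r]$. Thus Lemma 4 applies to $1-\psi_r$.

Fix $T\in\mathcal T$ and a PLD $\omega_i$, and put $r=\Lambda/T$ and $r_0=1/(8\nu T)$. Split $S_i$ into *clusters* at every gap longer than $r_0$. The midpoints of these gaps divide $\mathbb R$ into cells. For each cell $\mathcal C$, define the *piece*
$$\psi_r\cdot(1_{\mathcal C}*U_{r_0/4})\cdot\omega_i .$$
A piece is a nonnegative measure carried by an interval of length $7\Lambda/T$. It vanishes within $r_0/4$ of the other clusters. The pieces sum to $\psi_r\omega_i$.

We discard pieces of mass $O(2^{-B/2})$, so that the remaining ones have mass at least $2^{-B/2}$. Let $\mu_i$ be the sum of the remaining pieces. By Lemma 4, $\widehat\omega_i-\widehat\mu_i$ is negligible on the band. Hence
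$$I_T(\omega)=I_T(\mu_1^{*k_1}*\cdots*\mu_m^{*k_m})+\text{negligible}. \tag{4.1}$$
The mean and variance of a piece always refer to the piece normalised to mass one.

### 4.3 Periodisation

Put $J=288\nu\Lambda$ and $A=3+49\Lambda^2J^2$, so that $A=D^{O(1)}$. For a parameter $H\ge0$, let $L=(H+AB)/T$ and
$$\widetilde I_T(\mu)=\frac1{\pi L}\operatorname{Re}\sum_{t\in L^{-1}\mathbb Z}\beta_T(t)W(t)\,\widehat\mu(t)\,e^{-\mathrm it\varepsilon}.$$
This is a Plancherel sum like that of Koskela and Honkela (2021), but its period $2\pi L$ shrinks as the frequency grows. It has $O(H+AB)$ nonzero terms in every band.

**Algorithm 1** (one singular point per PLD). Set $H=0$ and start with output $0$. For each $T\in\mathcal T$:

1. Compute the piece $\mu_i$ of each $\omega_i$ and its mean $c_i$. If some piece is discarded, skip this band.
2. If $|\sum_ik_ic_i-\varepsilon|>3L$, skip this band.
3. Add $\widetilde I_T(\mu_1^{*k_1}*\cdots*\mu_m^{*k_m})$ to the output, evaluating the transform as $\prod_i\widehat\mu_i(t)^{k_i}$.

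## 5 Error Analysis

The $k$ pieces could have a total spread much larger than the period. We show that when this happens, the whole band is negligible.

### 5.1 Variance Forces Decay

**Lemma 5.** Let $\rho$ be a normalised piece with variance $v$. For $t\in[T,4T]$,
$$|\widehat\rho(t)|\le1-T^2v/A+\text{negligible}.$$

No such bound holds for general measures, as two atoms at distance $2\pi/t$ show. Regularity at the higher frequency $Jt$ rules out this example.

### 5.2 Periodisation Error

An *$H$-product* is a convolution of at most $k$ normalised pieces and one probability measure carried by an interval of length $H/T$.

**Lemma 6.** Let $\rho$ be an $H$-product with mean $c$.

1. If $|c-\varepsilon|\ge2L$, then $I_T(\rho)$ is negligible.
2. If $|c-\varepsilon|\le4L$, then $I_T(\rho)-\widetilde I_T(\rho)$ is negligible.

Suppose the convolution in (4.1) is written as $\sum_nM_n\rho_n$, with $M_n\ge0$ and $H$-products $\rho_n$ of means $c_n$. Then $\sum_nM_n\le1$, so
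$$I_T(\omega)=\sum_{n:\,|c_n-\varepsilon|\le3L}M_n\,\widetilde I_T(\rho_n)+\text{negligible}. \tag{5.1}$$
This remains true if the means are known only within $L$.

### 5.3 Upper Bound for the Computational Complexity

**Theorem 7.** Fix $\nu\ge1$, $m'\ge0$ and $\alpha\in(0,1]$. There is a constant $C$ with the following property. Suppose each $\omega_i$ is $(S_i,D,B)$-regular with $|S_i|\le\nu$ and $B\ge C\log(kD/\eta)$. Then $\delta(\varepsilon)$ can be computed within $\eta$, deterministically, in time

- **(a)** $m\,D^{O(1)}$, if at most $m'$ of the sets $S_i$ have more than one point;
- **(b)** $m\,D^{O(1)}2^{O(\sqrt B)}$, if every $\omega_i$ with $|S_i|>1$ is $\alpha$-diffuse.

For a fixed number of discrete mechanisms with bounded losses and boundedly many outputs, part (a) replaces the bound $\widetilde O(k^2/\eta)$ by $\mathrm{polylog}(k/\eta)$.

## 6 Applications to Additive Noise

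For a noise density $f$, a sensitivity $\Delta$ measured in units of the noise scale, and a Poisson sampling rate $q\in(0,1]$, we use the standard pair
$$f_X=(1-q)f+qf(\cdot-\Delta),\qquad f_Y=f. \tag{6.1}$$
All upper bounds below hold for both orders of the pair.

### 6.1 Heterogeneous Subsampled Gaussian Mechanism

Here $f$ is the standard normal density and $\Delta=1/\sigma$.

**Theorem 8.** For every $q$, $\sigma$ and $B$, both PLDs of the subsampled Gaussian mechanism are regular with one singular point and $D=O(B+\sigma^{-2})$. Consequently, for arbitrary $q_i\in(0,1]$ and $\sigma_i\ge\sigma_{\min}$, the tight $\delta(\varepsilon)$ can be computed within $\eta$ in time
$$m\cdot\mathrm{poly}\big(\log(k/\eta),\,1/\sigma_{\min}\big).$$

**Remark 9.** The dependence on $1/\sigma_{\min}$ cannot be polylogarithmic unless FP = #P. Given positive integers $w_0,\dots,w_n$, take $q_i=1/2$, $\sigma_i^{-2}/2=Kw_i+O(1)$ and $\varepsilon=K(w_0-1/2)$. Under $f_X$, the $i$th loss is $Kw_ix_i+O(1+|g_i|/\sigma_i)$, for a fair bit $x_i$ and a standard normal $g_i$. For a large $K$ with polynomially many bits, Markov's inequality shows that $2^n\delta(\varepsilon)$ rounds to the number of subsets with sum at least $w_0$. In the other order, the total loss is at most $n\log2<\varepsilon$.

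### 6.2 The Trichotomy

**Definition 10.** A potential $V:\mathbb R\to\mathbb R$ is *admissible* if it is even and convex, has a unique minimiser, and is semialgebraic over $\mathbb Q$. The last condition means that its graph is described by finitely many polynomial equations and inequalities with rational coefficients. The noise density is $f\propto e^{-V}$.

This class includes the Gaussian, Laplace, Huber and hyperbolic distributions, and generalised Gaussians with rational exponent. Fix an admissible $V$ and constants $0<\Delta_-<\Delta_+$. Implied constants may depend on them.

**Lemma 11.** For $\Delta\in[\Delta_-,\Delta_+]$, $q\in(0,1]$ and every $B$, both PLDs of (6.1) are regular with $|S|=O(1)$ and $D=B^{O(1)}$. If $V$ is analytic, then $|S|=1$. If $V$ is strictly convex and $|S|>1$, they are $1/2$-diffuse.

**Theorem 12.** Consider computing $\delta(\varepsilon)$ within $\eta$ for compositions of the pairs (6.1), with $\Delta_i\in[\Delta_-,\Delta_+]$ and $q_i\in(0,1]$. Exactly one of the following cases applies.

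- **(i)** $V$ is real analytic. Then time $m\,b^{O(1)}$ suffices.
- **(ii)** $V$ is strictly convex but not analytic. Then time $m\,2^{O(\sqrt b)}$ suffices. The problem is #P-hard, and under ETH it cannot be solved in time $m^{O(1)}2^{o(\sqrt b)}$.
- **(iii)** $V$ is affine on some interval. Then time $2^{O(b)}$ suffices. If $\Delta_-$ is smaller than the length of such an interval, the problem is #P-hard, and under ETH it cannot be solved in time $m^{O(1)}2^{o(b)}$.

The lower bounds hold without subsampling and with all $k_i=1$. For every fixed $m$, time $b^{O(1)}$ suffices in all three cases.

## 7 Conclusions

High-precision accounting for DP-SGD is possible in polynomial time, for arbitrary schedules of sampling rates and of noise levels that are at least inverse polynomial. For admissible noise, analyticity and strict convexity decide which of three running times applies.

These results concern complexity. The polynomial degrees have not been optimised, and we make no claim about practical speed. The constants in the exponents of cases (ii) and (iii) are not determined here.

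## A Proofs for the Results of Section 4

### A.1 Lemma 3

The function $e^{-\lambda u}(1-e^{-u})_+$ equals $\frac1{2\pi}\int W(t)e^{\mathrm itu}dt$. It differs from $(1-e^{-u})_+$ by at most $\min\{1,\lambda u_+\}$. Outside a set of $\omega$-mass $k2^{-B}$ we have $s-\varepsilon\le kD$. Therefore
$$\Big|\delta(\varepsilon)-\frac1\pi\operatorname{Re}\int_0^\infty W(t)\,\widehat\omega(t)\,e^{-\mathrm it\varepsilon}dt\Big|\le\frac\eta8+k2^{-B}.$$
The sum $\sum_{T\in\mathcal T}\beta_T$ telescopes. It takes values in $[0,1]$ and equals one on $[\eta\lambda/4,\,4/\eta]$. Since $|W(t)|\le\min\{1/\lambda,t^{-2}\}$, the remaining frequencies contribute at most $\eta/(2\pi)$. ∎

### A.2 Lemma 4

Let $v=u\cdot(1_{[-D-r,D+r]}*U_r)$. This function is $r/2$-smooth, and replacing $u$ by $v$ changes the integral by at most $2^{-B}$.

Put $g=v'+\mathrm itv$, $n=2D$ and $h=\pi/t$, and let $\nabla$ be the forward difference with step $h$. Integrating by parts and using $e^{\mathrm ith}=-1$,
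$$\int ve^{\mathrm its}d\mu=-\int gFe^{\mathrm its}ds=-(-2)^{-n}\int\nabla^n(gF)\,e^{\mathrm its}ds .$$
The discrete Leibniz rule reads
$$\nabla^n(gF)(s)=\sum_{j=0}^n\binom nj\nabla^jg(s)\,\nabla^{n-j}F(s+jh).$$
Since $t\ge7N^2/r$, we have $x:=2Nh/r\le1/n$ and $nh\le r/D$. Also $|\nabla^jg|\le2tx^j$.

The sum vanishes unless $[s,s+nh]$ contains a point at distance more than $r$ from $S$. In that case $F$ is within $2^{-B}$ of a polynomial of degree less than $D$ on this interval. So $|\nabla^{n-j}F|\le2^{n-j-B}$ for $j\le D$, while $|\nabla^{n-j}F|\le2^{n-j}$ always. Thus
$$2^{-n}|\nabla^n(gF)|\le2t\big(2^{-B}(1+x/2)^n+(2x)^D\big)\le6t\,2^{-B}.$$
The integrand is supported in an interval of length $2D+5r$, and the bound follows. ∎

## B Proofs for the Results of Section 5

### B.1 Lemma 5

Let $\mathcal I$ be the convex hull of the cluster of $\rho$, enlarged by $r_0/4$ on each side. Then $t|\mathcal I|\le1$.

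Multiply the cut-off function defining the piece by $1-\psi_{r_0/12}$. The product is $r_0/36$-smooth and vanishes within $r_0/12$ of the singular set. Since $Jt\ge36\Lambda/r_0$, Lemma 4 applies at frequency $Jt$. Its bound is still negligible after division by the mass of the piece. The measure $\psi_{r_0/12}\,\rho$ is carried by $\mathcal I$, so
$$|\widehat\rho(Jt)|\le\rho(\mathcal I)+\text{negligible}.$$

Put $\gamma=1-|\widehat\rho(t)|$. For a suitable phase $\theta$ we have $\gamma=\int(1-\cos(ts-\theta))\,d\rho$. The inequality $1-\cos Jx\le J^2(1-\cos x)$ gives the classical bound
$$1-|\widehat\rho(Jt)|\le J^2\big(1-|\widehat\rho(t)|\big), \tag{B.1}$$
valid for every probability measure and positive integer $J$. Hence $\rho(\mathcal I^c)\le J^2\gamma+\text{negligible}$.

Since $1-\cos x\ge x^2/3$ for $|x|\le1$,
$$2\gamma\ge1-|\widehat\rho(t)|^2=\iint\big(1-\cos t(s-s')\big)\,d\rho\,d\rho\ge\frac{T^2}3\iint_{\mathcal I\times\mathcal I}(s-s')^2\,d\rho\,d\rho .$$
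Now use $2v=\iint(s-s')^2d\rho\,d\rho$ and the support length $7\Lambda/T$:
$$T^2v\le3\gamma+49\Lambda^2\rho(\mathcal I^c)\le A\gamma+\text{negligible}.\qquad∎$$

### B.2 Lemma 6

Let $v$ be the sum of the variances of the pieces in $\rho$. If $T^2v\ge AB$, Lemma 5 gives $|\widehat\rho|=O(e^{-B})$ on the band. Then $I_T(\rho)$ and $\widetilde I_T(\rho)$ are both negligible.

Suppose $T^2v<AB$. By Bernstein's inequality, the sum of the pieces deviates from its mean by more than $AB/T$ with probability at most
$$2\exp\Big(-\frac{AB}{2+5\Lambda}\Big)\le2e^{-B}.$$
So $\rho$ has negligible mass outside $[c-L,c+L]$.

Let $K(u)=\int\beta_T(t)W(t)e^{\mathrm itu}dt$. On the band, $|\beta_T^{(j)}|\le2(2N/T)^j$ and $|W^{(j)}|\le2\,j!\,T^{-j-1}$ for $j\le N$. Integrating by parts $N$ times gives
$$|K(u)|\le12\min\Big\{1,\Big(\frac{3N}{T|u|}\Big)^N\Big\}.$$
As $TL\ge6N$, we have $|K(u)|\le12\cdot2^{-N}(L/u)^2$ for $|u|\ge L$. The first claim follows, because $\pi I_T(\rho)=\operatorname{Re}\int K(s-\varepsilon)\,d\rho(s)$.

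By Poisson summation,
$$\pi\widetilde I_T(\rho)=\operatorname{Re}\int\sum_{j\in\mathbb Z}K(s-\varepsilon+2\pi jL)\,d\rho(s).$$
The periodised kernel is bounded by a constant. If $|s-\varepsilon|\le5L$, then $|s-\varepsilon+2\pi jL|\ge|j|L$, so the terms with $j\ne0$ have a negligible sum. This proves the second claim. ∎

### B.3 Theorem 7

By Lemma 3, it suffices to compute each $I_T(\omega)$ with negligible error.

**Computing the pieces.** Round the singular points to multiples of $2^{-B-2}$, keeping only one if their diameter is below $2^{-B-2}$, and multiply $D$ by four. Definition 2 then still holds at distance at least $2^{-B}$ from the new set. The polynomial approximation is never used closer than that.

A piece has the form $\psi\omega_i$, where $\psi$ is piecewise polynomial with degree and number of pieces $D^{O(1)}$. We need
$$\int\psi g\,d\omega_i=-\int(\psi g)'F_i\,ds\qquad\text{for } g(s)=1,\ s,\ e^{\mathrm its}.$$
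Omit the $2^{-B}$-neighbourhood of $S_i$. The rest of the support is covered by $O(DB)$ geometrically growing intervals from Definition 2. On each, Chebyshev interpolation at $D$ nodes approximates $F_i$ within $O(2^{-B}\log D)$.

The phase $ts$ varies by $O(\Lambda)$ over the support, so $e^{\mathrm its}$ can be replaced by a Taylor polynomial of degree $D^{O(1)}$. Integrating these polynomials with $D^{O(1)}$-bit arithmetic gives error $\zeta^{O(1)}2^{-B}$. Masses, means and normalised transforms are thus obtained with negligible error in time $D^{O(1)}$. Raising them to powers up to $k$ keeps the error negligible.

**Part (a).** If $m'=0$, then (5.1) has at most one term, and it is computed by Algorithm 1.

For general $m'$, keep $H=0$. Let $c_*$ be the mean of the convolution of the $\mu_i^{*k_i}$ with $|S_i|=1$. List the pieces of the other PLDs as $p_j\rho_j$ for $1\le j\le d$, where $d\le\nu m'$ and $\rho_j$ is a probability measure with mean $c_j$. Let $i(j)$ be the PLD to which piece $j$ belongs, and put $a_j=k_{i(j)}p_j$.

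Expand the convolution powers by the multinomial theorem. The terms are indexed by $n\in\mathbb Z_{\ge0}^d$ with $\sum_{j:\,i(j)=i}n_j=k_i$ for each of these PLDs. Their weights are
$$C_0\prod_jP_{a_j}(n_j),\qquad P_a(x)=\frac{e^{-a}a^x}{\Gamma(x+1)},\qquad C_0=e^{\sum_ja_j}\prod_{i:\,|S_i|>1}\frac{k_i!}{k_i^{k_i}}\le\zeta^{O(1)}.$$
Put $y(n)=c_*+\sum_jn_jc_j-\varepsilon$ and $z_j=e^{-\mathrm itc_j}\widehat\rho_j(t)$. Up to computable factors that do not depend on $n$, formula (5.1) requires at each node $t$ the sum
$$\sum_{n:\,|y(n)|\le3L}e^{\mathrm ity(n)}\prod_jP_{a_j}(n_j)\,z_j^{n_j}. \tag{B.2}$$
It has at most $(k+1)^d=\zeta^{O(1)}$ terms. A negligible error in each term is therefore allowed, and we may use the computed values of $a_j$, $z_j$ and the means.

We now replace the summand by a polynomial. Let $A_1=100AB^2$.

*Small means.* If $a_j<A_1$, the Poisson tail bound lets us restrict to $n_j\le8A_1$. We enumerate these coordinates, which gives $D^{O(1)}$ cases.

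*Large means.* If $a_j\ge A_1$, restrict to $|n_j-a_j|\le B\sqrt{a_j}$, again with negligible error. By Stirling's formula, the entire function $P_{a_j}$ is bounded by $e^{O(B^2)}$ on the disc $|x-a_j|\le2B\sqrt{a_j}$. Chebyshev interpolation of degree $O(B^2)$ therefore approximates it on our range with negligible error. The interpolation values are computed from Stirling's series.

Let $v_j$ be the variance of $\rho_j$. Since $z_j$ is the transform of a centred measure, $|z_j-1|\le t^2v_j/2\le8T^2v_j$. Lemma 5 gives
$$|z_j|\le1-|z_j-1|/(8A)+\text{negligible}.$$
If $a_j|z_j-1|\ge16AB$, then $z_j^{n_j}$ is negligible on our range, and so is (B.2). Otherwise $|n_j\log z_j|\le64AB$, and we replace $\exp(n_j\log z_j)$ by a Taylor polynomial of degree $D^{O(1)}$.

*The phase.* Since $|ty(n)|\le12AB$, the same replacement works for $e^{\mathrm ity(n)}$.

It remains to sum a polynomial of degree $D^{O(1)}$, with $D^{O(1)}$-bit coefficients, over the integer points of a rational polytope of dimension at most $d$. In fixed dimension, such a sum can be computed exactly in time polynomial in the degree and the input length (Barvinok, 1994; De Loera et al., 2006). This proves (a).

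**Part (b).** Let $|S_i|>1$ and $t\in[T,4T]$. For a positive integer $j\le D^{O(1)}$, Lemma 4 with $r=\Lambda/(jT)$ and diffuseness give
$$|\widehat\omega_i(jt)|\le\nu D\Big(\frac{6\Lambda}{jT\operatorname{diam}S_i}\Big)^\alpha+\text{negligible}. \tag{B.3}$$
Put $H_1=\lceil6\Lambda(2\nu D2^{\sqrt B})^{1/\alpha}\rceil$. Call a PLD *narrow* if $T\operatorname{diam}S_i\le1/(8\nu)$, *wide* if $T\operatorname{diam}S_i>H_1$, and *intermediate* otherwise. We count PLDs with multiplicity.

For a suitable $j=D^{O(1)}$, the bound (B.3) is at most $1/2$ for every PLD that is not narrow. By (B.1), each of these has $|\widehat\omega_i(t)|\le1-1/(2j^2)$. If there are more than $2j^2B$ of them, the band is negligible and we skip it.

For a wide PLD, (B.3) with $j=1$ gives $|\widehat\omega_i(t)|\le2^{-\sqrt B}$. If there are more than $\sqrt B$ wide PLDs, we again skip the band.

Otherwise, expand only the wide PLDs into their pieces. This gives at most $\nu^{\sqrt B}$ terms. Each narrow PLD has at most one piece. The convolution of the intermediate $\mu_i$ is carried by an interval of length $H/T$, where
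$$H=2j^2B(H_1+6\Lambda)=D^{O(1)}2^{O(\sqrt B)}.$$
Every term is thus a multiple of an $H$-product, and we evaluate (5.1) directly. ∎

## C Proofs for the Upper Bounds of Section 6

### C.1 A Criterion for Regularity

**Lemma C.1.** Let $\mathcal L$ be continuous and nondecreasing, and let $E\ge1$. Let $G$ be the distribution function of a random variable with mass at most $2^{-B}$ outside $[-R,R]$. Let $S\subset\mathcal L([-R,R])\subset[-E,E]$ be finite and nonempty.

Suppose that for each $x\in[-R,R]$ with $\mathcal L(x)\notin S$, both $\mathcal L$ and $G$ extend holomorphically to a disc $|z-x|\le r_x$, with
$$|G(z)|=O(1),\qquad|\mathcal L'(z)-\mathcal L'(x)|\le\tfrac12\mathcal L'(x),\qquad\operatorname{dist}(\mathcal L(x),S)\le E\,r_x\,\mathcal L'(x).$$
Then the image of the distribution under $\mathcal L$ is $(S,D,B)$-regular with $D=O(E+B)$. The same holds for $-\mathcal L$, with singular set $-S$.

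*Proof.* On the disc, $|\mathcal L(z)-\mathcal L(z')|\ge\mathcal L'(x)|z-z'|/2$. Hence $\mathcal L$ is injective there, and its image contains the disc of radius $\operatorname{dist}(s',S)/(2E)$ about $s'=\mathcal L(x)$. On that disc $F=G\circ\mathcal L^{-1}$ is holomorphic and bounded. Its Taylor polynomial of degree $B+O(1)$ has error at most $2^{-B}$ on the disc of half the radius.

Take $D\ge16E$ larger than this degree, and consider the interval of Definition 2 about a point $s$. If it misses $\mathcal L([-R,R])$, then $F$ is within $2^{-B}$ of $0$ or $1$ on it. Otherwise it contains a point $s'$ as above and lies within $4\operatorname{dist}(s',S)/D$ of it, so the Taylor polynomial applies. Reflection gives the last claim. ∎

For the pair (6.1) we use
$$\ell(x)=V(x)-V(x-\Delta),\qquad\mathcal L=\log(1-q+qe^\ell),\qquad p=\frac{qe^\ell}{1-q+qe^\ell}.$$
Then $\mathcal L'=p\,\ell'$, and both $\ell$ and $p$ are nondecreasing. The two PLDs are the law of $\mathcal L$ under $f_X$ and the law of $-\mathcal L$ under $f_Y$.

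### C.2 Theorem 8

Here $\ell(x)=\Delta x-\Delta^2/2$. Take $R=\Delta+2\sqrt B$, $S=\{\mathcal L(-R)\}$ and $r_x=1/(10+10\Delta)$.

On the disc, $e^\ell$ and $1-q+qe^\ell$ each change by a factor within $0.11$ of one. Hence $\mathcal L'$ changes by a factor within $1/2$ of one. The normal distribution function is bounded in the strip $|\operatorname{Im}z|\le1$. Since $\mathcal L$ is convex,
$$\mathcal L(x)-\mathcal L(-R)\le2R\,\mathcal L'(x).$$
Also $|\mathcal L|\le\Delta R+\Delta^2/2$ on $[-R,R]$. So Lemma C.1 applies with $E=O(B+\Delta^2)$.

The function $F$ is explicit in terms of the normal distribution function, and so can be evaluated in polynomial time. Apply Theorem 7(a) with $B=O(\log(k(1+1/\sigma_{\min})/\eta))$. ∎

### C.3 Lemma 11

A semialgebraic function is analytic outside a finite set. It has convergent one-sided Puiseux expansions at each point and at infinity (Bochnak et al., 1998). Let $Z$ be the set of points where $V$ is not analytic, and let $Z'=Z\cup(Z+\Delta)$.

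Since $V$ grows at least linearly, we can take $R=O(B)$ such that $Z'\subset[-R,R]$ and both $f$ and $f(\cdot-\Delta)$ have mass at most $2^{-B}$ outside $[-R,R]$. Put
$$S=\{\mathcal L(-R)\}\cup\mathcal L(Z').$$
If $V$ is analytic, this is a single point.

**Estimates for $V$.** For $x\notin Z$, let $d=d(x)=\min\{1,\Delta_-,\operatorname{dist}(x,Z)\}$ and
$$g(x)=\min\{V'(x)-V'(x-d/2),\ V'(x+d/2)-V'(x)\}.$$
There are a constant $C'$ and a number $E=B^{O(1)}$, with $E>\max\{1,1/\Delta_-\}$, such that for $|x|\le R+\Delta_+$:

1. $V'$ extends holomorphically to $|z-x|\le d/E$. On this disc, and on the real interval $|z-x|<d$, we have $|V'(z)|\le E$ and $|V'(z)-V'(x)|\le E\,g(x)$.
2. If $V$ is not affine near $x$, then $g(x)\ge d^{C'}/E$.

These claims are trivial on a component of $\mathbb R\setminus Z$ where $V$ is affine. On any other component, $V'$ is strictly increasing, so they hold on compact subsets. At distance $y$ from a finite endpoint, the Puiseux series of $V'$ minus its limit starts with $cy^a$, where $c\ne0$ and $a>0$. There $g(x)$ has order $d^a$, and $|V'(z)-V'(x)|=O(d^a)$. Near infinity, the expansion $V''(x)\sim c|x|^a$ with $c>0$ gives bounds polynomial in $R$.

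**Estimates for $\ell$.** For $x\notin Z'$, let $d_1(x)=\min\{d(x),d(x-\Delta)\}$. Convexity gives $\ell'(x)\ge\max\{g(x),g(x-\Delta)\}$. If $V$ is affine near both $x$ and $x-\Delta$, then $\ell'(x)$ is one of finitely many differences of slopes. So, after enlarging $E$,
$$\ell'(x)=0\quad\text{or}\quad\ell'(x)\ge d_1(x)^{C'}/E. \tag{C.1}$$
If $\ell'(x)=0$, then $V$ is affine on $[x-\Delta,x]$. In that case $\ell$ is constant on an interval that contains $x$ and has an endpoint in $Z'$, so $\mathcal L(x)\in\mathcal L(Z')$.

**Regularity.** Let $\mathcal L(x)\notin S$ and take $r_x=d_1(x)/(100E^2)$. By the first claim and the Schwarz lemma, $|\ell'(z)-\ell'(x)|\le\ell'(x)/50$ on the disc. Also $V(z)$ and $V(z-\Delta)$ change by at most $1/100$ there. This gives the first two conditions of Lemma C.1. For the third there are two cases.

- If $d_1(x)<1/E$, some point of $Z'$ lies at distance $d_1(x)$ from $x$. Between the two points, $\ell'\le(1+2E)\ell'(x)$. Moreover $p\le e^2p(x)$ there, because $0\le(\log p)'\le2E$.
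- If $d_1(x)\ge1/E$, then $\ell'(x)\ge E^{-C'-1}$ by (C.1). Monotonicity of $p$ gives $\mathcal L(x)-\mathcal L(-R)\le4RE\,p(x)$.

In both cases $\operatorname{dist}(\mathcal L(x),S)\le B^{O(1)}r_x\mathcal L'(x)$. Since $|\mathcal L|\le\Delta_+E$ on $[-R,R]$, Lemma C.1 applies.

When $q=1$ we have $p=1$, so the bound in the second case holds for the distance to any point of $\ell(Z')$. Thus, **if $q=1$ and $Z\ne\emptyset$, we may take $S=\ell(Z')$.** Appendix D uses this fact.

**Diffuseness.** Let $V$ be strictly convex. By compactness and the expansion at infinity, we may assume $\ell'\ge1/E$ on $[-R,R]$.

We have $\operatorname{diam}S\le qB^{O(1)}$. This is clear for $q>1/2$. For $q\le1/2$ it follows from $-2q\le\mathcal L\le qe^\ell$ and the boundedness of $\ell$ on $Z'$.

Let $\mathcal I$ have length $q\theta$ with $\theta\le1$. Since $p\ge q\min\{1,e^\ell\}$, we have $\mathcal L'\ge q\sqrt\theta/E$ wherever $|x|\le R$ and $e^\ell\ge\sqrt\theta$. This part of $\mathcal L^{-1}(\mathcal I)$ has probability $O(E\sqrt\theta)$.

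The expectation of $e^{-\ell}$ is one under $f(\cdot-\Delta)$. It is bounded under $f$, because $V(x-\Delta)/V(x)\to1$ as $|x|\to\infty$. By Markov's inequality, $e^\ell<\sqrt\theta$ has probability $O(\sqrt\theta)$. So $\mathcal I$ has mass at most $O(E\sqrt\theta)+2^{-B}$, which gives diffuseness.

**Evaluation.** Values of $V$ are computed by root isolation. Integrals of $e^{-V}$ are computed by interpolation on a mesh graded geometrically towards $Z$, using the first claim. To evaluate $F(s)$ for $s\in\mathcal L([-R,R])$, find $x$ with $|\mathcal L(x)-s|\le D^{-3}2^{-2B}$ by bisection and return $G(x)$. By Definition 2 and Markov's inequality for polynomials, the error is $O(2^{-B})$. ∎

### C.4 Upper Bounds in Theorem 12

An analytic admissible $V$ cannot be affine on an interval, so the three cases are exclusive and exhaustive. Take $B=O(b)$. Case (i), case (ii) and the claim for fixed $m$ follow from Lemma 11 and Theorem 7.

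For case (iii), divide $[-R,R]$ into $2^{O(b)}$ cells on which $\mathcal L$ varies by at most $\eta/(4k)$. Round the losses to a grid of that spacing and convolve by FFT, as in Koskela and Honkela (2021). The integrand of (3.1) is 1-Lipschitz, so the error is at most $\eta$. ∎

## D Proofs for the Lower Bounds of Theorem 12

We reduce from Subset Sum. The input consists of positive integers $w_1,\dots,w_n$ and a target $w_0$, with $\sum_{i=0}^nw_i\le2^\tau$ and $\tau\ge n\ge2$. Let $N_{\rm sol}$ be the number of solutions. Computing it is #P-hard. Under ETH, deciding whether it is positive cannot be done in time $2^{o(n)}$, even when $\tau=O(n)$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT.

Throughout, $q=1$. By symmetry, both orders of (6.1) have the same PLD $\omega_\Delta$. It follows that $\delta(-\varepsilon)=1-e^{-\varepsilon}+e^{-\varepsilon}\delta(\varepsilon)$, so we may query negative arguments. Since $\delta$ is 1-Lipschitz, irrational arguments may be rounded.

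### D.1 Encoding the Instance

In each of the two cases we will choose a rational $\Delta_*\in(\Delta_-,\Delta_+)$ and finitely many functions $s_1,s_2,\dots$ that are analytic near $\Delta_*$. Their values at $\Delta_*$ are algebraic. Their derivatives $d_j=s_j'(\Delta_*)$ are algebraic and satisfy $d_1>d_2>\cdots$.

For a large integer constant $K$, put
$$a_{2i-1}=K^i2^\tau+w_i,\qquad a_{2i}=K^i2^\tau\qquad(1\le i\le n),$$
$$u_*=(d_1+d_2)\sum_{i=1}^nK^i2^\tau+d_2\sum_{i=1}^nw_i+(d_1-d_2)w_0 .$$
For a choice of indices $\mathbf j=(j_1,\dots,j_{2n})$, let $e_i=d_{j_{2i-1}}+d_{j_{2i}}-d_1-d_2$. Then
$$\sum_{l=1}^{2n}a_ld_{j_l}-u_*=2^\tau\sum_iK^ie_i+\sum_iw_i(d_{j_{2i-1}}-d_2)-(d_1-d_2)w_0. \tag{D.1}$$
The $e_i$ lie in a fixed finite set, and $e_i=0$ exactly when $\{j_{2i-1},j_{2i}\}=\{1,2\}$. If some $e_i\ne0$, the last such term dominates (D.1) for large $K$. If all $e_i$ vanish, (D.1) equals
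$$(d_1-d_2)\Big(\sum_{i:\,j_{2i-1}=1}w_i-w_0\Big).$$
So (D.1) vanishes for exactly $N_{\rm sol}$ choices, which we call *good*. For all other choices its modulus is at least $d_1-d_2$. A good choice uses each of the indices $1$ and $2$ exactly $n$ times.

Let $\xi=2^{-C_1\tau}$ for a large integer constant $C_1$. We compose the $2n$ mechanisms with
$$\Delta_l=\Delta_*+\xi^4a_l,\qquad\text{and put}\qquad\varepsilon_*=n\big(s_1(\Delta_*)+s_2(\Delta_*)\big)+\xi^4u_* .$$
Let $\Sigma_{\mathbf j}=\sum_ls_{j_l}(\Delta_l)$, and expand $\Sigma_{\mathbf j}-\varepsilon_*$ about $\Delta_*$.

The constant term is an integer combination of fixed algebraic numbers with coefficients $O(n)$. By Liouville's inequality, it is zero or has modulus at least $n^{-O(1)}$. It is zero for good choices. The linear term is $\xi^4$ times (D.1), and has modulus at most $\xi^3$. The remainder is at most $\xi^7$. Hence
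$$|\Sigma_{\mathbf j}-\varepsilon_*|\le\xi^7\ \text{ if $\mathbf j$ is good},\qquad|\Sigma_{\mathbf j}-\varepsilon_*|=\Omega(\xi^4)\ \text{ otherwise}. \tag{D.2}$$
We will probe $\delta$ near $\varepsilon_*$ with step $h=\xi^6$.

### D.2 Case (iii)

Choose $\Delta_*$ smaller than the length of some maximal affine interval of $V$, and different from all such lengths. Let $d_1>d_2>\cdots$ be the slopes of the maximal affine intervals longer than $\Delta_*$. There are at least two, since the slopes are nonzero and come in opposite pairs.

For $\Delta$ near $\Delta_*$, the atoms of $\omega_\Delta$ are at $s_j(\Delta)=d_j\Delta$. Their masses $p_j(\Delta)$ are positive and Lipschitz in $\Delta$. By linearity of the $s_j$, good choices have $\Sigma_{\mathbf j}=\varepsilon_*$ exactly. The composition therefore has an atom at $\varepsilon_*$ of mass
$$N_{\rm sol}\,G\,(1+O(n\xi)),\qquad G=\big(p_1(\Delta_*)p_2(\Delta_*)\big)^n .$$
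By (D.2), it has no other atom within $h$ of $\varepsilon_*$.

Take $B=\log_2(1/h)$ and $y=h^{1/(C'+1)}$. The points with $d_1(x)<y$, in the notation of (C.1), have probability $O(y)$. Applying (C.1) to the other points shows that the non-atomic part of $\omega_\Delta$ gives mass at most $B^{O(1)}y$ to any interval of length $2h$. For the non-atomic part of the composition, this bound is multiplied by at most $2n$.

The function $(1-e^{-u})_+-u_+$ has a 1-Lipschitz derivative. Hence
$$\frac{\delta(\varepsilon_*-h)-2\delta(\varepsilon_*)+\delta(\varepsilon_*+h)}h=\int\Big(1-\frac{|s-\varepsilon_*|}h\Big)_+d\omega(s)+O(h).$$
The right side equals $N_{\rm sol}G$ up to an error $2^{O(n)}\xi^{\Omega(1)}$. Here $G\ge2^{-O(n)}$ does not depend on the weights.

The reference instance $w_1=\dots=w_n=1$, $w_0=n$ has exactly one solution, so the same computation on it gives $G$. For large $C_1$, the ratio of the two results rounds to $N_{\rm sol}$. Accuracy $\eta=h^2$ suffices, so $b=O(\tau)$. This proves both lower bounds in (iii). ∎

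### D.3 Case (ii)

Now $\omega_\Delta$ has no atoms, so we detect the singularity at $\varepsilon_*$ with a difference of high order.

**The singular points.** Choose an open interval of values of $\Delta$ on which the numbers $z\pm\Delta$, for $z\in Z$, are distinct and lie outside $Z$. The points $s_j(\Delta)$ of $\ell(Z')$ are
$$V(z)-V(z-\Delta)\quad\text{and}\quad V(z+\Delta)-V(z),\qquad z\in Z .$$
They are distinct because $\ell$ is strictly increasing. Their derivatives $V'(z\mp\Delta)$ are distinct by strict convexity. Number them in order of decreasing derivative.

Fix $x_0\in Z'$ with $\ell(x_0)=s_j$. By the Puiseux expansions, there is $\kappa$ with $1/\kappa\in\mathbb N$ such that, on each side of $y=0$, the quotient $(\ell(x_0+y)-s_j)/y$ is analytic in $(|y|^\kappa,\Delta)$. It is positive at $y=0$. The analytic inverse function theorem now shows that the density of $\omega_\Delta$ at $s_j+u$ has convergent expansions
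$$\sum_{l\ge0}h_{l,\pm}(\Delta)\,|u|^{l\kappa}\qquad(\pm u>0). \tag{D.3}$$
The coefficients are real and analytic in $\Delta$, and $h_{0,\pm}>0$. After shrinking the interval, the convergence is uniform in $\Delta$.

This density is not analytic at $s_j$. Suppose it were, and let $x_0\in Z$. The distribution function $G_\Delta$ of $f(\cdot-\Delta)$ is analytic at $x_0$. Then $\ell=F^{-1}\circ G_\Delta$ is analytic at $x_0$, and so is $V$, a contradiction. For $x_0\in Z+\Delta$, apply the same argument to $e^{-s}\omega_\Delta$, which is the law of $\ell$ under $f$.

**Fourier asymptotics.** Fix a cut-off $0\le\chi_0\le1$ that equals one near zero, has small support, and satisfies $\|\chi_0^{(l)}\|_\infty\le(O(l^2))^l$ for $l\ge1$. Such functions exist (Hörmander, 1983, Sec. 1.3). For all $a,M>0$,
$$\int_0^\infty\chi_0(u)u^{a-1}e^{\mathrm itu}du=\Gamma(a)e^{\mathrm i\pi a/2}t^{-a}+O(t^{-M})\qquad(t\to+\infty)$$
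(Erdélyi, 1956). Apply this to finitely many terms of (D.3), and integrate the remainder by parts. With $a=1+l\kappa$, the coefficient of $t^{-a}$ in the localised transform is
$$\Gamma(a)\big(h_{l,+}e^{\mathrm i\pi a/2}+h_{l,-}e^{-\mathrm i\pi a/2}\big).$$
It vanishes only if $h_{l,-}=e^{\mathrm i\pi l\kappa}h_{l,+}$. As the coefficients are real, this means that the two $l$th terms of (D.3) are zero or form a single monomial in $u$. Since the density is not analytic, this cannot happen for every $l$.

For $j=1,2$, let $\gamma_j\ge1$ be the smallest exponent whose coefficient $c_j(\Delta)$ is not identically zero. Choose a rational $\Delta_*$ at which both coefficients are nonzero. Uniformly for $\Delta$ near $\Delta_*$,
$$\int\chi_0(s-s_j)\,e^{\mathrm it(s-s_j)}\,d\omega_\Delta(s)=t^{-\gamma_j}\big(c_j(\Delta)+O(t^{-\kappa})\big). \tag{D.4}$$
Put $c=c_1(\Delta_*)c_2(\Delta_*)$ and $\gamma=n(\gamma_1+\gamma_2)$.

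**The test.** For a finite measure $\mu$, define $\delta_\mu$ as in (3.1). Let $\partial g(\varepsilon)=(g(\varepsilon-h)-g(\varepsilon+h))/2$. Letting $\lambda\to0$ in the Fourier representation of Section A.1 gives, for $M\ge1$,
$$\partial^M\delta_\mu(\varepsilon_*)=\frac1\pi\operatorname{Re}\int_0^\infty\frac{(\mathrm i\sin th)^M}{\mathrm it(1+\mathrm it)}\,\widehat\mu(t)\,e^{-\mathrm it\varepsilon_*}dt. \tag{D.5}$$
We use the two smallest integers $M\ge12(\gamma+2)$. Put $t_0=\xi^{-11/2}$ and $t_1=h^{-\gamma-2}$. If $\mu$ has mass at most one, the frequencies outside $[t_0,t_1]$ contribute at most
$$(t_0h)^M+1/t_1\le2h^{\gamma+2}.$$

By Section C.3, each $\omega_{\Delta_l}$ is regular with singular set $\{s_j(\Delta_l)\}_j$ and $D=B^{O(1)}$. Choose $B=O(n\tau)$ such that $nD\,t_1^{1+\gamma_1+\gamma_2}2^{-B}\le h^{\gamma+2}$. Let $r=\xi^5$. For large $C_1$, we have $t_0\ge2\Lambda/r$ and $\chi_0$ is $r$-smooth.

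The measure $\psi_r\omega_{\Delta_l}$ splits into components $\mu_{l,j}$, one near each singular point. Put $\mu_{\mathbf j}=\mu_{1,j_1}*\cdots*\mu_{2n,j_{2n}}$. By Lemma 4 and (D.5),
$$\partial^M\delta(\varepsilon_*)=\sum_{\mathbf j}\partial^M\delta_{\mu_{\mathbf j}}(\varepsilon_*)+O(h^{\gamma+2}).$$

*Choices that are not good.* The measure $\mu_{\mathbf j}$ is carried within $6nr$ of $\Sigma_{\mathbf j}$. By (D.2), it has no mass within $Mh$ of $\varepsilon_*$. On that interval, $\delta_{\mu_{\mathbf j}}(\varepsilon)=a-a'e^{\varepsilon-\varepsilon_*}$, where $a'$ is at most the mass of $\mu_{\mathbf j}$. Together these choices contribute at most $\sinh^Mh\le h^{\gamma+2}$.

*Good choices.* For $t\in[t_0,t_1]$, formula (D.4) remains valid when $\chi_0$ is replaced by the narrow window, with an additional relative error $O(\xi)$. This follows from Lemma 4 applied to the difference of the two cut-offs, which is $r/2$-smooth. Multiplying the $2n$ factors and using (D.2),
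$$\widehat\mu_{\mathbf j}(t)\,e^{-\mathrm it\varepsilon_*}=c^n\,t^{-\gamma}\big(1+O(n\xi^\kappa)+O(\xi\,th)\big).$$
On this range, $1/(\mathrm it(1+\mathrm it))=-t^{-2}(1+O(\xi))$.

Substitute $x=th$ in (D.5). We have $\int_0^\infty|\sin x|^Mx^{-\gamma-2}(1+x)\,dx=O(1)$, and extending the range of $x$ to $(0,\infty)$ changes the main integral by $O(\xi)$. Summing over the good choices gives
$$\big|h^{-\gamma-1}\partial^M\delta(\varepsilon_*)-N_{\rm sol}\,G_M\big|\le2^{O(n)}\xi^\kappa, \tag{D.6}$$
where
$$G_M=-\frac{\operatorname{Re}(\mathrm i^Mc^n)}\pi\int_0^\infty\frac{\sin^Mx}{x^{\gamma+2}}\,dx .$$

**Recovering the count.** The last integral is at least half of its part over $[0,\pi]$. This is clear for even $M$. For odd $M$, split the integral at multiples of $\pi$ and use the alternating series bound. Restricting further to $[\pi/4,3\pi/4]$ shows that the integral is at least $2^{-O(n)}$.

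For one of our two consecutive values of $M$, we have $|\operatorname{Re}(\mathrm i^Mc^n)|\ge|c|^n/2$, and hence $|G_M|\ge2^{-O(n)}$.

The numbers $G_M$ do not depend on the weights. We estimate both from the reference instance of Section D.2 and use the one of larger modulus. For large $C_1$, (D.6) then determines $N_{\rm sol}$ by division and rounding.

The reduction makes $O(n)$ queries, each with $m=k=2n$ and accuracy $\eta=h^{\lceil\gamma\rceil+2}$. Thus $b=O(n\tau)$, which proves #P-hardness. When $\tau=O(n)$ we have $b=O(n^2)$, so an algorithm running in time $m^{O(1)}2^{o(\sqrt b)}$ would solve Subset Sum in time $2^{o(n)}$. This contradicts ETH and completes the proof of Theorem 12. ∎
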